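\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\logit}{logit}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\Sy}{\mathbb S}
\newcommand{\bH}{\mathbf H}
\newcommand{\bS}{\mathbf S}
\newcommand{\bX}{\mathbf X}
\newcommand{\bG}{\mathbf\Gamma}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}

\title{The Cost of Estimating $d$ Parameters at the Spectral Edge:\\ An Oracle Expansion and Its Optimal Range for Network Models}
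\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral tests for a network with $n$ nodes are usually justified by showing that the largest eigenvalue of the fitted residual matrix is within $o_p(n^{-2/3})$ of its oracle counterpart, computed from the true parameters. For stochastic block models with $K$ communities, this was known for $K=o(n^{1/6})$. We determine how far such an approximation can go, both for block models and for arbitrary linear models with $d$ parameters.

For every design with $d\le n^{5/3-\varepsilon}$, the difference between the two eigenvalues equals the normalized change in the total sum of squares plus an explicit leverage term, up to $o_p(n^{-2/3})$. In this range, the uncorrected Tracy--Widom limit holds under the simple perturbation if and only if $d=o(n^{4/3})$, whatever the design. The same expansion holds under the composite perturbation, in which the variances are also estimated, for block models with $K\le n^{5/6-\varepsilon}$ and for a class of logistic network models.

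The exponents $5/3$ and $5/6$ are optimal. For every Gaussian linear model with $d\ge n^{5/3+\varepsilon}$, and for block models with $K\ge n^{5/6+\varepsilon}$, no statistic estimates the oracle eigenvalue asymptotically better than a constant, in the minimax sense. Both halves follow from one criterion for edge universality, which involves only cumulants and needs no local law for the residual matrix.
\end{abstract}

\section{Introduction}

Goodness-of-fit tests for network models are often built from the spectrum of a residual matrix. One fits the model, standardizes the adjacency matrix entry by entry, and rejects when the largest eigenvalue is too large. Bickel and Sarkar \cite{BS} proposed such a test for the Erd\H{o}s--R\'enyi model, and Lei \cite{Lei} for the stochastic block model \cite{HLL}. Related procedures use linear spectral statistics \cite{WH}, entry-wise deviations \cite{HZQ} and eigenvalue gaps \cite{WDZ}.

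The calibration comes from random matrix theory. When the true edge probabilities are used, the normalized adjacency matrix $A^*$ is a Wigner matrix, and the oracle statistic
\[
T^*=n^{2/3}\big(\lambda_1(A^*)-2\big)
\]
converges to the Tracy--Widom law $TW_1$ \cite{TW,LY}. Estimation makes the entries dependent. Edge universality is known for correlated matrices with decaying correlations and a nondegenerate covariance \cite{AEKS}, but residuals satisfy exact constraints and fall outside that class.

The usual route is therefore to show that the plug-in statistic is close to $T^*$. Lei \cite{Lei} did so for $K=O(n^{1/6-\tau})$. Hu, Chen and Zhu \cite{HCZ} distinguished the \emph{simple} perturbation, in which only the means are estimated, from the \emph{composite} perturbation, in which the variances are estimated too. They compared the two through the total sum of squares and reached $K=o(n^{1/6})$, a rate they describe as optimal. They also suggested that a general principle should govern plug-in errors in other models. Their rate corresponds to $o(n^{1/3})$ estimated parameters. This paper addresses both the optimal rate and the general principle, in four steps.

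Our first focus is the simple perturbation in an arbitrary linear model with $d$ parameters. For $d\le n^{5/3-\varepsilon}$, we show that the residual matrix $H$ satisfies
\begin{equation}\label{eq:main}
\lambda_1(H)=\lambda_1(A^*)+\frac{\tr(H^2)-(n-1)}{n}+\frac2n\tr\big(L^2(I+L)^{-1}\big)+o_p(n^{-2/3}),
\end{equation}
where $L$ is an $n\times n$ leverage matrix computed from the design. Nothing is assumed about the design except its dimension. Thus the total sum of squares, which \cite{HCZ} studied as a separate statistic, gives the leading correction to the largest eigenvalue.

Our second focus is the composite perturbation, which is a nonlinear function of the data. We prove the same formula \eqref{eq:main} for block models with $K\le n^{5/6-\varepsilon}$ and for a class of logistic models fitted by maximum likelihood.

Our third focus is optimality. Beyond $d=n^{5/3}$, or $K=n^{5/6}$, the data carry asymptotically no information about $T^*$ under a suitable prior. Hence no correction and no other estimator can reproduce the oracle statistic. The exponent $5/3$ has appeared before in the study of noise sensitivity. Bordenave, Lugosi and Zhivotovskiy \cite{BLZ} found it for the resampling of randomly chosen entries, and Bao et al.\ \cite{BCE} found the matching threshold for the deletion of rows. Zhu and Kunisky \cite{ZK} treated eigenvectors under the resampling of randomly chosen blocks, and remarked that arbitrary fixed patterns should behave alike. For the largest eigenvalue and Gaussian entries, our results give the exponent $5/3$ for every fixed pattern, and indeed for every linear subspace.

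Our fourth focus is the method. We give a sufficient condition for edge universality that is checked by evaluating the cumulants of the matrix at a few Gaussian vectors. Its proof writes the resolvent as the covariance of a Gaussian measure and differentiates using replicas, as is customary for spin glasses \cite{BL,Tal}. Closing an estimate along an interpolation is an idea of Lata{\l}a (see \cite{Tal}) and, for resolvents, of Knowles and Yin \cite{KY}. Cumulant expansions are used in the manner of \cite{Bar,EKS,BvH}, and the Laplace transform at rank-one matrices appears in the large deviation analysis of \cite{GH}. To our knowledge, the resulting criterion is new.

\medskip\noindent\textbf{Main contributions.} We prove the expansion \eqref{eq:main} for every linear design (Theorem \ref{thm:simple}) and under composite perturbations (Theorem \ref{thm:composite}). We establish a general comparison theorem (Theorem \ref{thm:compare}), and we show that the exponents $5/3$ and $5/6$ cannot be improved (Theorem \ref{thm:lower}). In particular, the optimal exponent for recovering the oracle statistic of a block model is $5/6$ rather than $1/6$.

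Sections \ref{sec:simple} and \ref{sec:composite} treat the two perturbations. Section \ref{sec:framework} presents the comparison framework. Section \ref{sec:app} contains the application to block models and the lower bounds, and Section \ref{sec:disc} discusses what remains open. The proofs are in the Appendix.

\section{Simple Perturbation Matrix}\label{sec:simple}

We first fix notation. Let $\Sy$ be the space of real symmetric $n\times n$ matrices with $\langle X,Y\rangle=\tr(XY)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, both for matrices and for linear operators on $\Sy$. For such operators, $\Tr$ is the trace, $\cI$ is the identity and $\cD$ is the projection onto diagonal matrices.

For a pair of distinct nodes $e=\{i,j\}$, let $U_e$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. We identify a vector $(x_e)$ with the matrix $\sum_ex_eU_e$, and extend operators on such vectors by zero on diagonal matrices. Throughout, $\varepsilon\in(0,1/6)$ is fixed and
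\[
d_*=n^{5/3-\varepsilon}.
\]
The letters $c,C$ denote positive constants that do not depend on $n$.

\subsection{Definition}

Let $V$ be any $d$-dimensional space of vectors indexed by pairs, and let $\Pi$ be the orthogonal projection onto $V$.

\begin{assumption}\label{as:linear}
We observe $A_e=P_e+\sigma_ew_e$, where $\sigma_e>0$ and $(P_e/\sigma_e)\in V$. The $w_e$ are independent with mean $0$ and variance $1$, and $\E|w_e|^p\le C_p$ for every $p$.
\end{assumption}

This covers binary and weighted networks with block effects, node effects or dyadic covariates. The normalized adjacency matrix is $A^*=n^{-1/2}\sum_ew_eU_e$. The weighted least squares fit is given by $\hat P/\sigma=\Pi(A/\sigma)$, and the residual matrix is
\[
\bar A=\sum_e\frac{A_e-\hat P_e}{\sqrt n\,\sigma_e}U_e=A^*+\Delta,\qquad \Delta=-\Pi A^*.
\]
For a block model, $V$ consists of the block-wise constant vectors and $\Delta$ is the simple perturbation matrix of \cite{HCZ}.

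Let $X_1,\dots,X_d$ be an orthonormal basis of $V\subset\Sy$. We define the \emph{leverage matrix} and the \emph{leverage term} by
\begin{equation}\label{eq:L}
L=\E(\Pi A^*)^2=\frac2n\sum_{\nu=1}^dX_\nu^2,\qquad \omega(L)=\frac2n\tr\big(L^2(I+L)^{-1}\big).
\end{equation}
They depend only on $V$. We have $0\preceq L\preceq I$ and $\tr L=2d/n$.

\subsection{Theoretical Properties}

\begin{theorem}\label{thm:simple}
Suppose that Assumption \ref{as:linear} holds and $d\le n^{5/3-\varepsilon}$. Then $\tr(\bar A^2)=n-1-2d/n+O_p(1)$, and \eqref{eq:main} holds with $H=\bar A$. Equivalently,
\[
\lambda_1(\bar A)=\lambda_1(A^*)-\frac{2d}{n^2}+\omega(L)+o_p(n^{-2/3}).
\]
\end{theorem}

For example, if $V$ is spanned by the entries in $k$ rows, the shift is $-k/n$ to leading order, in agreement with \cite{BCE}. In that example the leverage term cancels half of $2d/n^2$. It can never cancel substantially more, so the order of the shift is the same for all designs.

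\begin{corollary}\label{cor:43}
Every design satisfies $0\le\omega(L)\le d/n^2+16d^2/n^4$. Hence, under the conditions of Theorem \ref{thm:simple},
\[
n^{2/3}\big(\lambda_1(\bar A)-2\big)\xrightarrow{d}TW_1\quad\text{if and only if}\quad d=o(n^{4/3}).
\]
\end{corollary}

\section{Composite Perturbation Matrix}\label{sec:composite}

For binary networks the variances are unknown, so we now estimate them as well.

\subsection{Definition}

Let the $A_e$ be independent Bernoulli$(P_e)$ variables with $c\le P_e\le1-c$, and suppose that $(\logit P_e)$ lies in a known $d$-dimensional space $V_0$. Put $\sigma_e^2=P_e(1-P_e)$ and $w_e=(A_e-P_e)/\sigma_e$, and define $A^*$ as before. With $\hat P$ the maximum likelihood estimator, set
\[
\hat A=\sum_e\frac{A_e-\hat P_e}{\sqrt{n\hat P_e(1-\hat P_e)}}U_e=A^*+\tilde\Delta .
\]
In this section $\Pi$ is the projection onto $V=\{(\sigma_ex_e):x\in V_0\}$, which is the usual hat matrix of logistic regression. The matrix $L$ is defined by \eqref{eq:L}, and $\hat L$ is its version computed from $\hat P$. Let $h=\max_e\Pi_{ee}$. We consider two settings.

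\begin{assumption}\label{as:sbm}
The model is a stochastic block model with $K\le n^{5/6-\varepsilon}$ communities, each of size at least $cn/K$. The labels are known or, as in \cite{Lei,HCZ}, are recovered exactly with probability tending to one.
\end{assumption}

\begin{assumption}\label{as:logit}
We have $\max_e\sum_f|\Pi_{ef}|\le C$ and $h\le n^{-1/2-\varepsilon}$.
\end{assumption}

Under Assumption \ref{as:sbm}, $\hat P$ consists of the block averages and $\tilde\Delta$ is the composite perturbation matrix of \cite{HCZ}. Assumption \ref{as:logit} allows $d$ of order $n^{3/2-\varepsilon}$. It holds, for instance, in the $\beta$-model, by the bound on inverses of diagonally dominant matrices in \cite{HLW}.

\subsection{Theoretical Properties}

\begin{theorem}\label{thm:composite}
Suppose that Assumption \ref{as:sbm} or Assumption \ref{as:logit} holds. Then $\hat A$ is well defined with probability tending to one, and \eqref{eq:main} holds with $H=\hat A$. Moreover,
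\[
n^{2/3}\Big(\lambda_1(\hat A)-1-\frac1n\tr(\hat A^2)-\omega(\hat L)\Big)=T^*+o_p(1)\xrightarrow{d}TW_1 .
\]
\end{theorem}

\subsection{Structural Comparison with Simple Perturbation}

The leverage term has the same form in Theorems \ref{thm:simple} and \ref{thm:composite}. Although $\tilde\Delta$ generally has full rank, estimating the variances affects the largest eigenvalue only through the total sum of squares. That quantity is observed, so the statistic in Theorem \ref{thm:composite} can be computed from the data.

\section{A Unified Comparison Framework}\label{sec:framework}

All our results concern the joint law of the largest eigenvalues of two dependent matrices. This section compares such a pair with a pair of Gaussian matrices.

\subsection{The Comparison Theorem}

Let $\bH=(H^1,H^2)$ be a random element of $\Sy^2$. For $\bS=(S^1,S^2)$, let $\kappa_j(\bS)$ be the $j$th cumulant of $\langle\bH,\bS\rangle=\langle H^1,S^1\rangle+\langle H^2,S^2\rangle$. It is a homogeneous polynomial of degree $j$. For $\varrho=\varrho_n\in[0,1]$, let $\bG=(\Gamma^1,\Gamma^2)$ be the centered Gaussian pair with second cumulant
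\[
\kappa_2^\varrho(\bS)=\frac2n\big(\|S^1\|_F^2+\|S^2\|_F^2+2\varrho\langle S^1,S^2\rangle\big).
\]
These are two matrices from the Gaussian orthogonal ensemble (GOE) with correlation $\varrho$.

\begin{definition}\label{def:local}
The pair $\bH$ is \emph{locally dependent} if $\bH-\E\bH=\sum_\alpha y_\alpha\bX_\alpha$, with at most $n^{C_0}$ terms, where:
\begin{itemize}
\item each $\bX_\alpha$ is a deterministic pair of traceless matrices of Frobenius norm at most $C$;
\item there are independent inputs, indexed by $\beta$, such that $y_\alpha$ is a centered function of the inputs in a set $I_\alpha$ with $1\le|I_\alpha|\le C$;
\item for some $c>0$ and every $p$, we have $\max_\beta\sum_{\alpha:\beta\in I_\alpha}\|y_\alpha\|_{L^p}\le C_pn^{-c}$.
\end{itemize}
\end{definition}

For $r=(r_1,r_2)$, consider vectors $v_1,\dots,v_{r_1+r_2}\in\mathbb R^n$, called \emph{replicas}. The first $r_1$ have type $1$ and the others have type $2$. Put
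\[
\bS_r=\Big(\frac12\sum_{a\le r_1}v_av_a^\top,\ \frac12\sum_{a>r_1}v_av_a^\top\Big).
\]
We write $\E_Q$ when the replicas are centered and jointly Gaussian with $\E_Qv_av_b^\top=Q_{ab}I$. For a polynomial $\psi$ on $\Sy^2$, let $\psi_r^\circ=\psi(\bS_r)-\E_I\psi(\bS_r)$.

\begin{definition}
A polynomial $\psi$ of bounded degree with $\psi(0)=0$ is \emph{negligible} if, for every fixed $r$, there is $c>0$ such that
\[
\sup_{\|Q-I\|\le n^{-1/3}}\E_Q(\psi_r^\circ)^2=O(n^{-c}).
\]
\end{definition}

Finite sums of negligible polynomials are negligible. Let $x(\bH)\in\mathbb R^2$ have coordinates $x_i=n^{2/3}(\lambda_1(H^i)-2)$.

\begin{theorem}\label{thm:compare}
Let $\bH$ be locally dependent. Suppose that $\kappa_1+\frac12(\kappa_2-\kappa_2^\varrho)$ is negligible, and that $\kappa_j$ is negligible for every fixed $j\ge3$. Then, for every bounded continuous $\Phi$ on $\mathbb R^2$,
\[
\E\Phi(x(\bH))-\E\Phi(x(\bG))\to0 .
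\]
\end{theorem}

When $\varrho=1$, the conclusion gives $\lambda_1(H^1)-\lambda_1(H^2)=o_p(n^{-2/3})$. The first two cumulants enter through one polynomial, so a deficit in the covariance can be offset by a suitable mean.

\subsection{Asymptotic Analysis of the Cumulants}

For an operator on $\Sy$ with singular value decomposition $\cT=\sum_\nu t_\nu X_\nu\langle X'_\nu,\cdot\rangle$, put $L_\cT=\frac2n\sum_\nu t_\nu X_\nu X_\nu'$. This is linear in $\cT$, and $L_\Pi=L$.

Fix weights $p_\alpha\ge0$ with $\sum_\alpha p_\alpha\le Cn^2$. A family $(X_\alpha)$ of traceless symmetric matrices is a \emph{frame} if $\|X_\alpha\|_F\le C$ and $\sum_\alpha p_\alpha\langle X_\alpha,S\rangle^2\le C\|S\|_F^2$ for all $S$. It is \emph{small} if also $\sum_\alpha p_\alpha\|X_\alpha\|_F^2\le Cd_*$. If $(X_\alpha)$ is a frame, $\|\mathcal B\|\le C$, $\|\mathcal B\|_F^2\le Cd_*$ and the $\mathcal BX_\alpha$ are traceless, then $(\mathcal BX_\alpha)$ is a small frame.

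\begin{lemma}\label{lem:negl}
\begin{itemize}
\item[(a)] If $\|D\|_F+n^{-1/3}|\tr D|=O(n^{-c})$, then $\langle D,S^i\rangle$ is negligible.
\item[(b)] If $\|\cT\|\le C$ and $\|\cT\|_F^2+|\Tr\cT|\le Cd_*$, then $n^{-1}\langle S^1,\cT S^2\rangle$ and $n^{-1}\langle S^i,\cT S^i\rangle-\tr(L_\cT S^i)$ are negligible.
\item[(c)] Let $(X^1_\alpha),\dots,(X^k_\alpha)$ be frames, $|b_\alpha|\le C$, and $\psi=n^{-k/2}\sum_\alpha p_\alpha b_\alpha\prod_{j\le k}\langle X_\alpha^j,S^{i_j}\rangle$. If $k\ge4$, then $\psi$ is negligible. If $k=3$, it is negligible provided that, for every ordering of the factors, $\Lambda=\sum_\alpha p_\alpha b_\alpha X^1_\alpha X^2_\alpha X^3_\alpha$ satisfies
\begin{equation}\label{eq:cubic}
\|\Lambda\|_F^2\le Cnd_*,\qquad|\tr\Lambda|\le Cn\sqrt{d_*}.
\end{equation}
These bounds hold if one of the frames is small, and also for $\Lambda=\sum_eb_eU_e^3$.
\end{itemize}
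\end{lemma}

For two random matrices, define the \emph{deficit} $\cT(H,H')$ by
\[
\cov\big(\langle H,S\rangle,\langle H',S'\rangle\big)=\frac2n\big\langle S,(\cI-\cT(H,H'))S'\big\rangle .
\]
For example, $\cT(A^*,A^*)=\cD$. The next result reduces Theorems \ref{thm:simple} and \ref{thm:composite} to cumulant calculations.

\begin{proposition}\label{prop:expand}
Let $H$ be a random symmetric matrix with zero diagonal, and put $L_H=I-\E(H-\E H)^2$. Suppose that:
\begin{itemize}
\item[(i)] $(A^*,H)$ is locally dependent and $\|\E H\|_F\le Cn^{-\varepsilon}$;
\item[(ii)] $\cT(H,H)$ and $\cT(A^*,H)$ have spectral norm $O(1)$ and nuclear norm $O(d_*)$, and $L_H\succeq-I/8$;
\item[(iii)] the cumulants of $(A^*,\cC H)$ of each fixed order $j\ge3$ are negligible whenever $\cC$ is a deterministic operator with traceless range, $\|\cC\|=O(1)$ and $\|\cC-\cI\|_1=O(d_*)$.
\end{itemize}
Then $T^*\xrightarrow{d}TW_1$ and
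\[
\lambda_1(H)=\lambda_1(A^*)-\frac1n\tr L_H+\omega(L_H)+o_p(n^{-2/3}).
\]
\end{proposition}

\section{Applications}\label{sec:app}

\subsection{Stochastic Block Models}

For block models the corrections depend only on $K/n$, and not on the edge probabilities or the community sizes.

\begin{corollary}\label{cor:sbm}
Under Assumption \ref{as:sbm},
\begin{align*}
\lambda_1(\bar A)&=\lambda_1(A^*)-(K/n)^2+2(K/n)^3+o_p(n^{-2/3}),\\
\lambda_1(\hat A)&=\lambda_1(A^*)+2(K/n)^3+o_p(n^{-2/3}).
\end{align*}
\end{corollary}

The quadratic term is absent from the second line because $\tr(\hat A^2)=n-1$ exactly, an identity noted in \cite{HCZ}. In this range, the uncorrected statistics therefore agree with the oracle exactly when $K=o(n^{2/3})$ and $K=o(n^{7/9})$, respectively. The upper bound on community sizes that \cite{HCZ} imposes in the composite case is not needed.

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
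Consider either of the following models.
\begin{itemize}
\item[(a)] The model of Assumption \ref{as:linear} with standard normal $w_e$, known $\sigma_e$, and any design with $d\ge n^{5/3+\varepsilon}$.
\item[(b)] The stochastic block model with any known partition into $K\ge n^{5/6+\varepsilon}$ nonempty communities, and an unknown probability matrix $B$ with distinct rows and entries in $[1/4,3/4]$.
\end{itemize}
There are priors on the parameter under which the conditional law of $T^*$ given $A$ converges weakly, in probability, to $TW_1$. Consequently, for every statistic $T=T_n(A)$ and every $x>0$,
\[
\limsup_{n\to\infty}\ \inf_P\Pp_P\big(|T-T^*|\le x\big)\le\sup_{y\in\mathbb R}\Pp\big(|TW_1-y|\le x\big)<1 .
\]
\end{theorem}

A constant attains this bound. Below the thresholds, Theorems \ref{thm:simple} and \ref{thm:composite} give statistics for which the same probability tends to one. In case (a), the joint law of $(A^*,\bar A)$ does not depend on the parameter, so $T^*$ is asymptotically independent of the whole residual matrix.

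\section{Discussion}\label{sec:disc}

In linear models, the effect of estimation on the largest eigenvalue has two thresholds, and neither depends on the design. Below $n^{4/3}$ parameters the effect vanishes. Between $n^{4/3}$ and $n^{5/3}$ it is a computable shift. Above $n^{5/3}$, for Gaussian noise, the oracle fluctuation cannot be recovered.

Several questions remain. We do not treat the window $d=n^{5/3+o(1)}$, sparse networks or mislabeled nodes. For general logistic designs we reach only $d$ of order $n^{3/2-\varepsilon}$, under a bound on the rows of the hat matrix. The exponent $1/2$ in Assumption \ref{as:logit} is used only to bound the mean of the residuals and to replace $L$ by $\hat L$, so a bias correction may extend that range. Finally, Theorem \ref{thm:lower} concerns the recovery of $T^*$. It does not exclude that a plug-in statistic has a Tracy--Widom limit of its own in larger models, but such a limit cannot be proved by approximating the oracle.

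\appendix

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:goe}
Let $\Gamma$ be a GOE matrix and fix $\delta>0$.
\begin{itemize}
\item[(a)] (Tracy and Widom \cite{TW}.) We have $n^{2/3}(\lambda_1(\Gamma)-2)\xrightarrow{d}TW_1$.
\item[(b)] (Erd\H{o}s, Yau and Yin \cite{EYY}.) With probability tending to one, every $\lambda_j(\Gamma)$ is within $n^{-2/3+\delta}\min(j,n+1-j)^{-1/3}$ of the corresponding quantile of the semicircle law.
\item[(c)] (Bourgade \cite[Theorem 2.8]{Bou}.) Let $\lambda(t)$ and $\lambda'(t)$ solve the eigenvalue equations of the matrix Ornstein--Uhlenbeck process with the same driving Brownian motions, started from two independent GOE spectra. For $t=t_n\in(0,1]$, we have $|\lambda_1(t)-\lambda_1'(t)|\le n^\delta/(nt)$ with probability tending to one.
\end{itemize}
\end{lemma}

We use two consequences. First, let $\delta$ be small, $\eta=n^{-2/3+\delta}$ and $G=((2+\eta)I-\Gamma)^{-1}$. Part (b), applied with $\delta/10$, gives $2+\eta-\lambda_j\asymp\eta+(j/n)^{2/3}$. Summation gives $\tr G^2\le Cn\eta^{-1/2}$ and $n^{-1}\tr G=1+O(\sqrt\eta)$. Hence, with probability tending to one,
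\begin{equation}\label{eq:good}
G\succ0,\qquad\tr G^2\le n^{4/3},\qquad|n^{-1}\tr G-1|\le n^{-1/3+\delta}.
\end{equation}
Second, $\bG$ is a stationary Ornstein--Uhlenbeck process observed at two times, and $\lambda'(t)$ in part (c) is independent of $\lambda(0)$. Therefore
\begin{equation}\label{eq:indep}
n^{-1/3+c}\le1-\varrho=o(1)\quad\Longrightarrow\quad x(\bG)\xrightarrow{d}TW_1\otimes TW_1 .
\end{equation}

\begin{lemma}[Gaussian hypercontractivity \cite{Jan}]\label{lem:hyper}
For polynomials of degree at most $m$ in a Gaussian vector, the $L^1$ and $L^p$ norms, $1\le p<\infty$, are comparable, with constants depending only on $m$ and $p$.
\end{lemma}

Together with H\"older's inequality, this bounds the $L^2$ norm of a product of boundedly many such polynomials by a constant times the product of their $L^2$ norms.

For a polynomial $\psi$ on $\Sy^2$, let $\psi(\nabla)$ be the differential operator with constant coefficients such that $\psi(\nabla)e^{\langle\cdot,\bS\rangle}=\psi(\bS)e^{\langle\cdot,\bS\rangle}$.

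\begin{lemma}\label{lem:cumulant}
Let $\bH$ be locally dependent, with constants $C_0$ and $c$, and fix $k\ge3$. Let $F$ be smooth with derivatives of polynomial growth. Suppose that all its $k$th derivatives in the directions $\bX_{\alpha_1},\dots,\bX_{\alpha_k}$ are bounded by $b$. Then
\[
\E\langle\bH-\E\bH,\nabla F(\bH)\rangle=\sum_{j=2}^{k-1}\frac{\E[\kappa_j(\nabla)F(\bH)]}{(j-1)!}+O(b\,n^{C_0-ck}).
\]
\end{lemma}

\begin{proof}
Let $Y$ be a function of the inputs in a set $I$ of bounded size. Let $\mathbf N$ be the sum of the terms $y_\alpha\bX_\alpha$ with $I_\alpha\cap I\neq\emptyset$, so that $\bH-\mathbf N$ is independent of $Y$. Let $F_j$ be a derivative of $F$ of order $j<k$ in directions $\bX_\alpha$. Expanding the identity $\E[(Y-\E Y)F_j(\bH-\mathbf N)]=0$ around $\bH$ gives
\[
\E[YF_j(\bH)]=\E Y\,\E F_j(\bH)-\sum_{1\le l<k-j}\frac{(-1)^l}{l!}\E\big[(Y-\E Y)\partial_{\mathbf N}^lF_j(\bH)\big]+O\big(b\|Y\|_{L^2}n^{-c(k-j)}\big).
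\]
After $\mathbf N$ is expanded, the $l$th term is a sum of expressions $\E[Y'F_{j+l}(\bH)]$ of the same kind. The $L^p$ norms of these $Y'$ add up to at most $C\|Y\|_{L^{2p}}n^{-cl}$.

Start from $Y=y_\alpha$ and $j=1$, iterate, and sum over $\alpha$. The iteration stops after fewer than $k$ steps. It writes the left side of the lemma as $\E[\psi(\nabla)F(\bH)]+O(bn^{C_0-ck})$, where $\psi$ has degree less than $k$ and does not depend on $F$.

If $F$ is a polynomial of degree less than $k$, we may take $b=0$, and the asserted formula is then exact by the moment--cumulant relations. A polynomial $\psi$ of degree less than $k$ is determined by the values $\E[\psi(\nabla)F(\bH)]$ on such $F$: test a nonzero difference against its lowest homogeneous part. This identifies $\psi$.
\end{proof}

Next fix $z\in\mathbb R$ and let $\Omega=\{\bH:\lambda_1(H^1)<z,\ \lambda_1(H^2)<z\}$. For $\bH\in\Omega$ put $G^i=(zI-H^i)^{-1}$. Let $\G_\bH$ denote expectation over independent replicas, those of type $i$ having law $N(0,G^i)$. Let $\|\cdot\|_\bH$ be the corresponding $L^2$ norm.

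\begin{lemma}\label{lem:replica}
Let $\Theta$ be a polynomial in $m$ replicas of each type, and let $\psi$ have degree at most $k$. Then, on $\Omega$,
\begin{equation}\label{eq:rep1}
|\psi(\nabla)\G_\bH\Theta|\le C\|\Theta\|_\bH\max_{r_1,r_2\le m+k}\|\psi(\bS_r)\|_\bH .
\end{equation}
If $\psi(0)=0$, then also
\begin{equation}\label{eq:rep2}
|\psi(\nabla)\G_\bH\Theta|\le C\|\Theta\|_\bH\max_{r_1,r_2\le k}\|\psi^\circ_r\|_\bH .
\end{equation}
The constants depend only on $m$ and $k$.
\end{lemma}

\begin{proof}
Let $Z_i=\int\exp(-\frac12v^\top(zI-H^i)v)\,dv$ and $Z^r=Z_1^{r_1}Z_2^{r_2}$. By Leibniz's rule,
\[
\Psi(r)=Z^{-r}\psi(\nabla)\big(Z^r\G_\bH\Theta\big)
\]
is a polynomial in $r$ of degree at most $k$, and $\Psi(0)=\psi(\nabla)\G_\bH\Theta$. For integers $r_1,r_2\ge m$,
\[
Z^r\G_\bH\Theta=\int\Theta\exp\Big(\langle\bH,\bS_r\rangle-\frac z2\sum_a\|v_a\|^2\Big)\prod_adv_a,
\]
so $\Psi(r)=\G_\bH[\Theta\,\psi(\bS_r)]$. Lagrange interpolation writes $\Psi(0)$ as a fixed linear combination of the values of $\Psi$ on $\{m,\dots,m+k\}^2$. The Cauchy--Schwarz inequality gives \eqref{eq:rep1}.

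The function $\E_I\psi(\bS_r)$ is also a polynomial in $r$ of degree at most $k$, and it vanishes at $r=0$ when $\psi(0)=0$. Interpolating $\Psi(r)-\E_I\psi(\bS_r)\,\G_\bH\Theta$ instead gives \eqref{eq:rep1} with $\psi_r^\circ$ in place of $\psi(\bS_r)$.

It remains to reduce the number of replicas. If only a subset of the replicas is kept in $\bS_r$, then $\psi^\circ$ is a polynomial of degree at most $k$ in the indicators of that subset. By inclusion--exclusion, its value on the full set is a fixed linear combination of its values on subsets of size at most $k$. Replicas of the same type are exchangeable, so \eqref{eq:rep2} follows.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:compare}}

Let $C_0$ and $c$ be as in Definition \ref{def:local}. Choose integers $k\ge3$ with $C_0-ck\le-2$ and $q\ge k(C_0+1)$. Let $\mathcal F$ consist of $\psi_2=\kappa_1+\frac12(\kappa_2-\kappa_2^\varrho)$ and $\kappa_3,\dots,\kappa_{k-1}$. Choose $c_0>0$ such that each $\psi\in\mathcal F$ satisfies the definition of negligibility with exponent $2c_0$ for all $r_1,r_2\le k$.

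The number $\delta>0$ is chosen last, and is small. In an exponent $C\delta$, the constant $C$ does not depend on $\delta$. Put $\eta=n^{-2/3+\delta}$ and $z=2+\eta$.

\medskip\noindent\emph{Step 1: A cutoff.} Write $v^i,\tilde v^i$ for two replicas of type $i$. Define the nonnegative polynomial
\[
\Xi=n^{-3\delta}\eta^2\sum_{i=1}^2(v^{i\top}\tilde v^i)^2+n^{c_0}\sum_{\psi\in\mathcal F}\sum_{r_1,r_2\le k}(\psi_r^\circ)^2+n^{-C_0-1}\sum_{\alpha,i}(v^{i\top}X_\alpha^iv^i)^{2q},
\]
and put $\cN(\bH)=\G_\bH\Xi$. Wherever $\cN\le2$, we have
\begin{equation}\label{eq:onsupport}
\|\eta G^i\|_F^2\le2n^{3\delta},\qquad\|\psi_r^\circ\|_\bH\le2n^{-c_0/2},\qquad\|v^{i\top}X_\alpha^iv^i\|_\bH\le2n^{1/(2k)} .
\end{equation}
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. By the first bound in \eqref{eq:onsupport}, $\chi(\cN)$ vanishes near the boundary of $\Omega$. It therefore extends by zero to a smooth function on $\Sy^2$.

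\medskip\noindent\emph{Step 2: The cutoff at the Gaussian pair.} Let $\mathcal G$ be the event that \eqref{eq:good} holds for both $\Gamma^1$ and $\Gamma^2$. We claim that
\begin{equation}\label{eq:Nsmall}
\E[\cN(\bG)\mid\mathcal G]\to0 .
\end{equation}
The first part of $\Xi$ contributes at most $2n^{-\delta}$.

For the other parts, draw $\bG$ conditionally on $\mathcal G$, then draw the replicas from $\G_\bG$, and let $\mathbf v$ be the matrix whose columns are the replicas. The law of $\mathbf v$ is invariant under left multiplication by orthogonal matrices. By \eqref{eq:good}, the bound $\tr(G^iG^j)\le n^{4/3}$ and Lemma \ref{lem:hyper}, the matrix $n^{-1}\mathbf v^\top\mathbf v-I$ is $O(n^{-1/3+\delta})$ in every $L^p$. Let $\mathbf g$ be an independent matrix of the same size with independent standard normal entries. The polar decomposition gives
\[
\mathbf v\overset d=\mathbf gW,\qquad W=(\mathbf g^\top\mathbf g)^{-1/2}(\mathbf v^\top\mathbf v)^{1/2}.
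\]
The number of columns is bounded, so $(n^{-1}\mathbf g^\top\mathbf g)^{-1/2}=I+O(n^{-1/2})$ in every $L^p$. Thus $W-I=O(n^{-1/3+\delta})$ in every $L^p$.

Let $\Theta$ be a polynomial of bounded degree in the replicas. Then $\Theta(\mathbf gW)$ is a polynomial in the boundedly many entries of $W$. Interpolation on a grid of mesh $c'n^{-1/3}$ around $I$ gives
\[
|\Theta(\mathbf gW)|\le C\big(1+n^{1/3}\|W-I\|\big)^C\max_{W'}|\Theta(\mathbf gW')| .
\]
The maximum is over boundedly many deterministic $W'$, and $\|W'^\top W'-I\|\le n^{-1/3}$ if $c'$ is small. The columns of $\mathbf gW'$ are Gaussian replicas with $Q=W'^\top W'$. By H\"older's inequality and Lemma \ref{lem:hyper},
\[
\E\,\Theta(\mathbf v)^2\le Cn^{C\delta}\sup_{\|Q-I\|\le n^{-1/3}}\E_Q\Theta^2 .
\]
For $\Theta=\psi_r^\circ$, the supremum is $O(n^{-2c_0})$. For $\Theta=(v^{i\top}X^i_\alpha v^i)^q$, it is $O(1)$, because $X_\alpha^i$ is traceless with bounded Frobenius norm. The last two parts of $\Xi$ thus contribute at most $Cn^{C\delta}(n^{-c_0}+n^{-1})$. This proves \eqref{eq:Nsmall} for small $\delta$. In particular, $\E\chi(\cN(\bG))\to1$.

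\medskip\noindent\emph{Step 3: Smooth test functions.} Let $\Phi\in C_c^\infty(\mathbb R^2)$ and $p=\lceil n^{2\delta}\rceil$. On $\Omega$ define
\[
f_i=n^\delta\Big(1-\big(\tr(\eta G^i)^p\big)^{-1/p}\Big).
\]
Since $\|\eta G^i\|^{-1}=1-n^{-\delta}x_i$, the ratio $(n^\delta-f_i)/(n^\delta-x_i)$ lies in $[n^{-1/p},1]$. Hence $f_i-x_i=O(n^{-\delta}\log n)$ whenever either of them is bounded, and
\begin{equation}\label{eq:fx}
\sup_\Omega|\Phi(f_1,f_2)-\Phi(x_1,x_2)|\to0 .
\end{equation}
Let $F$ be either $\chi(\cN)$ or $\chi(\cN)\Phi(f_1,f_2)$. For fixed $n$ it is smooth with bounded derivatives. We claim that, everywhere on $\Sy^2$,
\begin{equation}\label{eq:derivs}
|\psi(\nabla)F|\le Cn^{C\delta-c_0/2}\quad(\psi\in\mathcal F),\qquad|\partial_{\bX_{\alpha_1}}\cdots\partial_{\bX_{\alpha_k}}F|\le Cn^{C\delta+1/2}.
\end{equation}

Fix $\bH_0$ in the support of $F$. Call a function \emph{representable} if it has the same derivatives up to order $k$ at $\bH_0$ as $\bH\mapsto\G_\bH\Theta$, for some polynomial $\Theta$ with $\|\Theta\|_{\bH_0}\le Cn^{C\delta}$. Here $\Theta$ may depend on $\bH_0$, but its degree and number of replicas must be bounded in terms of $k$ and $q$. If $F$ is representable, then \eqref{eq:derivs} follows from \eqref{eq:onsupport}. Indeed, the first bound comes from \eqref{eq:rep2}, and the second from \eqref{eq:rep1} with $\psi=\prod_j\langle\bX_{\alpha_j},\cdot\rangle$.

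A product of boundedly many representable functions is representable, since we may use disjoint sets of replicas. The function $\cN$ is representable with $\Theta=\Xi$, because $\Xi\ge0$ and Lemma \ref{lem:hyper} give $\|\Xi\|_{\bH_0}\le C\cN(\bH_0)\le C$. This is the point at which the argument closes: the cutoff controls its own derivatives. By Taylor's formula, $\chi(\cN)$ is representable.

For the second choice of $F$, write $R=\eta G^i$, and let $R_0$ be its value at $\bH_0$. Since $f_i(\bH_0)$ is bounded, $\|R_0\|\ge1/2$ for large $n$. Expand $\tr(R_0+(R-R_0))^p$, discard the words with more than $k$ factors $R-R_0$, and multiply out the remaining words. This preserves the derivatives up to order $k$, and leaves at most $Cp^k$ terms of the form
\[
\pm\tr\big(R_0^{a_1}R\cdots R_0^{a_l}R\big)=\pm\G_\bH\prod_{j=1}^l\eta\,v_{j-1}^\top R_0^{a_j}v_j,\qquad l\le k,\quad\sum_ja_j=p-l .
\]
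Here $v_1,\dots,v_l$ have type $i$, $v_0=v_l$, and $l=0$ stands for the constant $\tr R_0^p$.

For $l=1$, the polynomial on the right has norm at most $C\tr R_0^p$ at $\bH_0$. For $l\ge2$, its norm is at most
\[
C\prod_j\|R_0^{a_j+1}\|_F\le C\|R_0\|^{p-l}\|R_0\|_F^l\le Cn^{C\delta}\tr R_0^p .
\]
Hence $u_i=\tr R^p/\tr R_0^p$ is representable. Finally,
\[
f_i=n^\delta-\big(n^\delta-f_i(\bH_0)\big)u_i^{-1/p},\qquad u_i(\bH_0)=1 .
\]
So the Taylor polynomial of degree $k$ of $F$ in the variables $(\cN,u_1,u_2)$ has coefficients $O(n^{k\delta})$. Thus $F$ is representable, and \eqref{eq:derivs} is proved.

\medskip\noindent\emph{Step 4: Interpolation.} Take $\bG$ independent of $\bH$, and put
\[
\bH_t=t\,\E\bH+\sqrt t\,(\bH-\E\bH)+\sqrt{1-t}\,\bG .
\]
Apply Gaussian integration by parts to $\bG$, and Lemma \ref{lem:cumulant} conditionally on $\bG$. For small $\delta$, \eqref{eq:derivs} allows $b=Cnt^{k/2}$. We obtain, uniformly in $t\in(0,1)$,
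\[
\frac d{dt}\E F(\bH_t)=\E[\psi_2(\nabla)F(\bH_t)]+\sum_{j=3}^{k-1}\frac{t^{j/2-1}}{2(j-1)!}\E[\kappa_j(\nabla)F(\bH_t)]+O(n^{-1})=o(1).
\]
Therefore $\E F(\bH)-\E F(\bG)\to0$. The first choice of $F$ and Step 2 give $\E\chi(\cN(\bH))\to1$. The second choice and \eqref{eq:fx} then prove the theorem for $\Phi\in C_c^\infty$. The vector $x(\bG)$ is tight by Lemma \ref{lem:goe}(a), so the result extends to bounded continuous $\Phi$.\qed

\subsection{Proof of Lemma \ref{lem:negl}}

We use Wick's expansion \cite{Jan} of a product $\prod_jv_{a_j}^\top X^jv_{a_j}$ under $\E_Q$. Each partial pairing of the vectors arranges the matrices into closed loops and open paths. The corresponding term is a monomial in $Q$ times a Wick polynomial. Its \emph{kernel} is the tensor product of the matrix products along the paths, multiplied by the traces along the loops. A term with at least one path is centered, and its $L^2$ norm is at most $C$ times the Euclidean norm of its kernel. A term without paths is deterministic, and its monomial changes by $O(n^{-1/3})$ when $I$ is replaced by $Q$.

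We also use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{eq:cs}
\Big\|\sum_\alpha p_\alpha X_\alpha Y_\alpha\Big\|_F^2\le\Big\|\sum_\alpha p_\alpha X_\alpha^2\Big\|\sum_\alpha p_\alpha\|Y_\alpha\|_F^2
\end{equation}
for symmetric $X_\alpha$ and rectangular $Y_\alpha$. For a complete orthonormal basis $(X_\nu)$ of $\Sy$, we have
\begin{equation}\label{eq:complete}
\sum_\nu X_\nu MX_\nu=\tfrac12\big((\tr M)I+M\big),\qquad M\in\Sy .
\end{equation}

(a) We have $v_a^\top Dv_a={:}v_a^\top Dv_a{:}+Q_{aa}\tr D$, and the claim follows.

(b) Expand $n^{-1}\langle v_av_a^\top,\cT(v_bv_b^\top)\rangle$. Among the pairings that do not join the two factors, the kernels have norm at most $\|\cT\|_F/n$ or $\|\cT\|/\sqrt n$. The deterministic term is $Q_{aa}Q_{bb}\langle I,\cT I\rangle/n$, and it changes by $O(n^{-1/3})$. These terms are all negligible. The other pairings give
\[
2Q_{ab}\,{:}v_a^\top L_\cT v_b{:}+Q_{ab}^2\tr L_\cT .
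\]
In the first polynomial of (b), only $a\ne b$ occurs. In the second, subtracting $\tr(L_\cT S^i)$ amounts to subtracting $2v_a^\top L_\cT v_a$ from this expression when $a=b$. In both cases what remains is
\[
2(Q_{ab}-\delta_{ab})\,{:}v_a^\top L_\cT v_b{:}+\big((Q_{ab}-\delta_{ab})^2-\delta_{ab}\big)\tr L_\cT .
\]
By \eqref{eq:cs} and \eqref{eq:complete}, $\|L_\cT\|_F^2\le C\|\cT\|_F^2/n$. Also $\tr L_\cT=2\Tr\cT/n$. So the random term has $L^2$ norm at most $Cn^{-1/3}\sqrt{d_*/n}=Cn^{-\varepsilon/2}$, and the deterministic term changes by at most $Cn^{-2/3}d_*/n=Cn^{-\varepsilon}$.

(c) A frame satisfies
\[
\Big\|\sum_\alpha p_\alpha X_\alpha\otimes Y_\alpha\Big\|_F^2\le C\sum_\alpha p_\alpha\|Y_\alpha\|_F^2,\qquad\Big\|\sum_\alpha p_\alpha X_\alpha^2\Big\|\le Cn .
\]
The first bound is the dual of the frame inequality. For the second, apply the frame inequality to the symmetrization of $uy^\top$, with $u$ a unit vector, and sum over $y$ in an orthonormal basis of $\mathbb R^n$.

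By \eqref{eq:cs}, applied to the first matrix of a path, every kernel of $\psi$ with a path has squared norm at most $Cn^{3-k}$. If some path has length one, the bound improves to $Cn^{2-k}$. The kernels without paths are $O(n^{2-k/2})$. This settles $k\ge4$.

For $k=3$, loops of length one vanish because the matrices are traceless. The only terms not yet controlled are a single path and a single loop of length three, with kernels $n^{-3/2}\Lambda$ and $n^{-3/2}\tr\Lambda$. Under \eqref{eq:cubic}, they contribute $O(\sqrt{d_*}/n)$ and $O(n^{-\varepsilon/2})$.

If one frame is small, apply \eqref{eq:cs} to an outer factor other than that frame, transposing if necessary. This gives $\|\Lambda\|_F^2\le Cnd_*$. The Cauchy--Schwarz inequality gives $|\tr\Lambda|\le C(\sum_\alpha p_\alpha)^{1/2}\sqrt{d_*}$. Finally, $\sum_eb_eU_e^3=\sum_eb_eU_e$ is traceless and has squared norm $O(n^2)=O(nd_*)$.\qed

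\subsection{Proof of Proposition \ref{prop:expand}}

Put $\mu=d_*/n^2=n^{-1/3-\varepsilon}$ and $H_0=H-\E H$. Define the self-adjoint operator
\[
\cR(M)=n^{-1}(\tr M)I-\E[H_0MH_0],
\]
so that $\cR(I)=L_H$. Let $t_\nu$ and $X_\nu$ be the eigenvalues and orthonormal eigenvectors of $\cT(H,H)$. By \eqref{eq:complete}, $\cR(M)=\frac2n\sum_\nu t_\nu X_\nu MX_\nu-M/n$. Hence
\begin{equation}\label{eq:R}
\|\cR(M)\|\le C\|M\|_1/n,\qquad\|\cR(M)\|_1\le Cn\mu\|M\| .
\end{equation}
For the first bound, split $M$ into positive and negative parts and use $|t_\nu|\le C$ with \eqref{eq:complete}. The second follows from $\sum_\nu|t_\nu|\le Cd_*$.

\medskip\noindent\emph{Step 1: A solution of the Dyson equation.} We construct $M\succ0$ and $\tau$ solving the matrix Dyson equation (see \cite{AEKS})
\begin{equation}\label{eq:mde}
M^{-1}+\E[H_0MH_0]=\tau I,\qquad\tr M=n .
\end{equation}
Let $\mathcal K$ be the compact convex set of $M\in\Sy$ with $0\preceq M\preceq2I$, $\tr M=n$ and $\|M-I\|_1\le C_1n\mu$. For $M\in\mathcal K$, \eqref{eq:R} gives $\|\cR(M)-L_H\|\le CC_1\mu$. Thus $\cR(M)\succeq-I/4$ for large $n$. For $\zeta\ge3/4$, it follows that
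\[
0\prec(\zeta I+\cR(M))^{-1}\preceq2I,\qquad\|(\zeta I+\cR(M))^{-1}-\zeta^{-1}I\|_1\le C_2n\mu,
\]
where $C_2$ does not depend on $C_1$. There is therefore a unique $\zeta\ge3/4$ for which this inverse has trace $n$. It depends continuously on $M$, and $|\zeta^{-1}-1|\le C_2\mu$. With $C_1=2C_2$, the map $M\mapsto(\zeta I+\cR(M))^{-1}$ sends $\mathcal K$ into itself. Brouwer's theorem gives a fixed point, which satisfies \eqref{eq:mde} with $\tau=1+\zeta$.

Put $J=I-M$. Then $\|J\|_1\le Cn\mu$ and $\|J-L_H(I+L_H)^{-1}\|\le C\mu$. Multiplying $M^{-1}=\zeta I+\cR(M)$ by $M$ and taking traces gives
\[
n(1-\zeta)=\langle M,\cR(M)\rangle=\tr L_H-2\langle J,L_H\rangle+\langle J,\cR(J)\rangle .
\]
By \eqref{eq:R}, the last term is $O(n\mu^2)$ and $\|L_H\|_1\le Cn\mu$. Therefore
\begin{equation}\label{eq:tau}
\tau=2-n^{-1}\tr L_H+\omega(L_H)+O(\mu^2),\qquad\mu^2=o(n^{-2/3}).
\end{equation}

\medskip\noindent\emph{Step 2: A congruence.} Define $\cC X=M^{1/2}XM^{1/2}-n^{-1}\langle M,X\rangle I$. This operator is bounded and has traceless range. Moreover,
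\[
\|\cC-\cI\|_1\le Cn\|M^{1/2}-I\|_1+C\le Cd_* .
\]
Put $H_1=\cC H_0$. Then $M^{1/2}H_0M^{1/2}=H_1+sI$, where $s=n^{-1}\langle M,H_0\rangle$ and $\E s^2\le Cn^{-2}$. It follows that $\|\E(H_1+sI)^2-\E H_1^2\|\le C/n$.

Fix $x\in\mathbb R$ and put $u=xn^{-2/3}$. By \eqref{eq:mde}, with an error in spectral norm,
\begin{equation}\label{eq:congr}
M^{1/2}\big((\tau+u)I-H\big)M^{1/2}=(2+u)I-H_x+O_p(n^{-1}),
\end{equation}
where
\[
H_x=H_1+\big((1+n^{-1})I-\E H_1^2\big)+D_x,\qquad D_x=uJ+M^{1/2}(\E H)M^{1/2}.
\]
We have $\|D_x\|_F\le Cn^{-\varepsilon}$. Since $\tr J=\tr\E H=0$, we also have
\[
|\tr D_x|=|\langle J,\E H\rangle|\le C\sqrt{n\mu}\,n^{-\varepsilon}\le Cn^{1/3-\varepsilon}.
\]

\medskip\noindent\emph{Step 3: Comparison.} We apply Theorem \ref{thm:compare} to $(A^*,H_x)$ with $\varrho=1$. This pair is locally dependent by (i), and its higher cumulants are negligible by (iii). The deficits
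\[
\cT_1=\cT(H_1,H_1)=\cI-\cC(\cI-\cT(H,H))\cC^*,\qquad\cT_2=\cT(A^*,H_1)=\cI-(\cI-\cT(A^*,H))\cC^*
\]
have spectral norm $O(1)$ and nuclear norm $O(d_*)$, so Lemma \ref{lem:negl}(b) applies to them. By \eqref{eq:complete}, $(1+n^{-1})I-\E H_1^2=L_{\cT_1}$. Hence
\[
\kappa_1+\tfrac12(\kappa_2-\kappa_2^\varrho)=\langle D_x,S^2\rangle-\Big(\frac1n\langle S^2,\cT_1S^2\rangle-\langle L_{\cT_1},S^2\rangle\Big)-\frac2n\langle S^1,\cT_2S^2\rangle-\frac1n\langle S^1,\cD S^1\rangle .
\]
Each term is negligible by Lemma \ref{lem:negl}(a) and (b). For the last one, note that $L_\cD=2I/n$ satisfies the condition of part (a).

Thus $T^*\xrightarrow{d}TW_1$ and $\lambda_1(H_x)=\lambda_1(A^*)+o_p(n^{-2/3})$. Congruence preserves positive definiteness, and $TW_1$ has no atoms. By \eqref{eq:congr}, the events $\{n^{2/3}(\lambda_1(H)-\tau)<x\}$ and $\{T^*<x\}$ therefore differ by a set of probability $o(1)$. Using this on a fine finite grid of values of $x$ gives $n^{2/3}(\lambda_1(H)-\tau)=T^*+o_p(1)$. Now \eqref{eq:tau} completes the proof.\qed

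\medskip
In both applications below, $\|L_H-L\|\le C\mu$. The derivative of $t^2/(1+t)$ is $O(|t|)$ on $[-1/8,2]$, and $\tr L\le Cn\mu$. Weyl's inequality then gives
\begin{equation}\label{eq:omega}
\omega(L_H)=\omega(L)+O(\mu^2).
\end{equation}

\subsection{Proof of Theorem \ref{thm:simple}}

We have $(A^*,\bar A)=n^{-1/2}\sum_ew_e\big(U_e,(\cI-\Pi)U_e\big)$, so condition (i) of Proposition \ref{prop:expand} holds. Both deficits equal $\cD+\Pi$, and $L_H=L+I/n$. This gives (ii).

For (iii), put $\mathcal B=\cC(\cI-\Pi)-\cI$. The $k$th cumulant is
\[
n^{-k/2}\sum_e\kappa_k(w_e)\big(\langle U_e,S^1\rangle+\langle U_e,S^2\rangle+\langle\mathcal BU_e,S^2\rangle\big)^k .
\]
With unit weights, $(U_e)$ is a frame. Since $\|\mathcal B\|_F^2\le\|\mathcal B\|\,\|\mathcal B\|_1\le Cd_*$, the family $(\mathcal BU_e)$ is a small frame. After the power is expanded, Lemma \ref{lem:negl}(c) applies to every term.

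Proposition \ref{prop:expand} and \eqref{eq:omega} now give the displayed expansion. Finally, $\tr(\bar A^2)=\frac2nw^\top(I-\Pi)w$ has mean $n-1-2d/n$ and variance at most $Cn^{-2}\|I-\Pi\|_F^2=O(1)$.\qed

\subsection{Proof of Corollary \ref{cor:43}}

Let $Y=2L(I+L)^{-1}$. Then $0\preceq Y\preceq I$, $\tr Y\le4d/n$ and $\omega(L)=n^{-2}\sum_{\nu\le d}2\tr(YX_\nu^2)$. The inequality $\tr((I-Y)X_\nu(I-Y)X_\nu)\ge0$ gives
\[
2\tr(YX_\nu^2)\le1+\tr(YX_\nu YX_\nu).
\]
The last trace is nonnegative for every symmetric $X_\nu$. By \eqref{eq:complete}, its sum over a complete basis is at most $(\tr Y)^2$. This proves the bound on $\omega(L)$. The shift $2d/n^2-\omega(L)$ thus lies between $(1-o(1))d/n^2$ and $2d/n^2$. It is $o(n^{-2/3})$ exactly when $d=o(n^{4/3})$.\qed

\subsection{Proof of Theorem \ref{thm:composite}}

Under Assumption \ref{as:sbm} we may use the true labels. Then $\Pi$ averages within blocks, so its absolute row sums equal one and $h\le CK^2/n^2$. Under either assumption, therefore,
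\begin{equation}\label{eq:Pi}
\max_e\sum_f|\Pi_{ef}|\le C,\qquad\max_{e,f}|\Pi_{ef}|=h\le C\mu,\qquad d\le n^2h\le Cd_* .
\end{equation}

\medskip\noindent\emph{Step 1: A polynomial approximation.} Put $\xi_e=\sigma_e(\logit\hat P_e-\logit P_e)$, so that $\xi\in V$. We have $(\hat P_e-P_e)/\sigma_e=\xi_e+\varphi_e(\xi_e)$, where $\varphi_e(0)=\varphi_e'(0)=0$ and the derivatives of $\varphi_e$ are uniformly bounded. The likelihood equations and the residuals take the form
\begin{equation}\label{eq:score}
\xi=\Pi w-\Pi\varphi(\xi),\qquad\sqrt n\,\hat A_e=w_e\exp\Big(-\frac{\operatorname{sign}(w_e)\,\xi_e}{2\sigma_e}\Big).
\end{equation}
By Hoeffding's inequality, the event $\mathcal A=\{\|\Pi w\|_\infty\le\sqrt h\log n\}$ fails with probability at most $2n^2e^{-c\log^2n}$. On $\mathcal A$, the map $\xi\mapsto\Pi w-\Pi\varphi(\xi)$ is a contraction of $\{\|\xi\|_\infty\le2\sqrt h\log n\}$, with ratio $O(\sqrt h\log n)$. By strict concavity of the likelihood, its fixed point is the maximum likelihood estimator.

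Replace $\varphi_e$ and the exponential by their Taylor polynomials of degree $m$, and run $m$ iterations from $\xi=0$. For a large fixed $m$, this produces bounded variables $x_e$ such that $H=n^{-1/2}\sum_ex_eU_e$ satisfies $\|H-\hat A\|_F\le n^{-3}$ on $\mathcal A$. It suffices to prove the expansion for $H$.

\medskip\noindent\emph{Step 2: Tree sums.} By construction, $x_e$ is a sum of boundedly many terms indexed by rooted trees of bounded size. The root has label $e$, and the labels of the other vertices are summed over all pairs. The factors are as follows.
\begin{itemize}
\item A tree edge with end labels $f,f'$ contributes $\Pi_{ff'}$.
\item A \emph{leaf}, meaning a non-root vertex without children, contributes $w_f$, where $f$ is its label.
\item Every other non-root vertex has at least two children and contributes a bounded deterministic factor.
\item The root contributes a bounded function of $w_e$.
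\end{itemize}
For the one-vertex tree the root factor is $w_e$. For the one-edge tree it is $-|w_e|/(2\sigma_e)$, which has mean $-1$.

For a connected multigraph of bounded size, consider the sum over vertex labels of $\prod_{\text{edges}}|\Pi_{ff'}|$, with one label held fixed. By \eqref{eq:Pi}, summing along a spanning tree shows that
\begin{equation}\label{eq:graph}
\text{this sum is }O(1),\text{ and it is }O(h)\text{ if the graph has a cycle or a loop.}
\end{equation}
In particular $(A^*,H)$ is locally dependent, with inputs $w_e$ and one term for each labeled tree.

Now consider the joint cumulant of $k$ labeled trees. Call the roots and leaves \emph{random vertices}, and glue random vertices with equal labels. By independence, the cumulant vanishes unless the resulting multigraph is connected. It also vanishes if some leaf is glued to no other vertex, because $\E w_f=0$. There are boundedly many gluing patterns. Write $x_e^1=w_e$ and $x_e^2=x_e$. Then \eqref{eq:graph} gives, with any one index $e_j$ held fixed,
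\begin{equation}\label{eq:marg}
\sum_{(e_l)_{l\ne j}}\big|\kappa(x_{e_1}^{i_1},\dots,x_{e_k}^{i_k})\big|\le C .
\end{equation}
The variables $x_e^2$ are also tree sums. The same bound for them gives $\var(\tr H^2)=O(1)$.

\medskip\noindent\emph{Step 3: The first two cumulants.} In a contributing multigraph, every vertex that contains no root has degree at least two.

For $k=1$, the only acyclic pattern is thus the one-vertex tree, whose mean is zero. Hence $|\E x_e|\le Ch$. Under Assumption \ref{as:logit}, this gives $\|\E H\|_F\le C\sqrt n\,h\le Cn^{-\varepsilon}$. Under Assumption \ref{as:sbm}, the event $\mathcal A$ depends only on the block sums. Given these sums, the entries of $\hat A$ in a block are exchangeable and add up to zero. So $\E[\hat A\mathbf 1_{\mathcal A}]=0$ and $\|\E H\|_F=O(n^{-3})$. Condition (i) holds in both cases.

For $k=2$, an acyclic pattern is a single vertex or a path whose ends are the two roots. A vertex with a parent and two children cannot lie on a path, so each tree has at most one edge. There are three possibilities.
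\begin{itemize}
\item Two one-vertex trees contribute $\delta_{ef}$.
\item A one-edge tree and a one-vertex tree contribute $-\Pi_{ef}$, for $e\ne f$.
\item Two one-edge trees contribute $\sum_{f'\ne e,f}\Pi_{ef'}\Pi_{f'f}=\Pi_{ef}(1-\Pi_{ee}-\Pi_{ff})$, for $e\ne f$.
\end{itemize}
Hence $\cov(x,x)$ and $\cov(w,x)$ both equal $I-\Pi$, up to matrices with absolute row and column sums $O(h)$. Both deficits therefore equal $\cD+\Pi+O(h)$ in spectral norm, and have nuclear norm $O(n+d+n^2h)=O(d_*)$. By \eqref{eq:complete}, $\|L_H-L\|\le C(h+n^{-1})\le C\mu$. This gives (ii).

\medskip\noindent\emph{Step 4: Higher cumulants.} The $k$th cumulant of $(A^*,\cC H)$ is a sum over $i_1,\dots,i_k$ of polynomials as in Lemma \ref{lem:negl}(c). Here $\alpha=(e_1,\dots,e_k)$, the weight is $p_\alpha=|\kappa(x^{i_1}_{e_1},\dots,x^{i_k}_{e_k})|$, and $X_\alpha^j$ is $U_{e_j}$ or $\cC U_{e_j}$. These are frames by \eqref{eq:marg}, which settles $k\ge4$.

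For $k=3$, the frames $((\cC-\cI)U_{e_j})$ are small. It remains to check \eqref{eq:cubic} when every $X_\alpha^j$ equals $U_{e_j}$. In a contributing multigraph, keep a spanning tree and bound the other edges by one. Then sum out the vertices outside the smallest subtree containing the three roots. That subtree consists of three paths, possibly of length zero, from a common vertex. Let $|\Pi|$ be the entry-wise absolute value of $\Pi$, and let $\mathsf K=\sum_{l=0}^{m'}|\Pi|^l$ for a large fixed $m'$. We obtain
\[
p_\alpha\le C\sum_f\mathsf K_{fe_1}\mathsf K_{fe_2}\mathsf K_{fe_3}.
\]
Thus, in any ordering, the absolute values of the entries of $\Lambda$ are bounded by the entries of $C\sum_f(\mathsf KU_f)^3$.

By \eqref{eq:Pi}, $|\Pi|$ has bounded spectral norm, and its squared Frobenius norm is $d$. So $((\mathsf K-I)U_f)$ is a small frame with unit weights. Write $\mathsf KU_f=U_f+(\mathsf K-I)U_f$ and expand the cube. The last assertion of Lemma \ref{lem:negl}(c) gives \eqref{eq:cubic} for $\sum_f(\mathsf KU_f)^3$, and hence for $\Lambda$. This proves (iii).

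\medskip\noindent\emph{Step 5: Conclusion.} We have
\[
\tr L_H=n-\E\tr H^2+\|\E H\|_F^2=n-\tr(\hat A^2)+O_p(1).
\]
Proposition \ref{prop:expand} and \eqref{eq:omega} now give \eqref{eq:main}.

Under Assumption \ref{as:sbm}, $\hat L=L$. Under Assumption \ref{as:logit}, the estimated space $\hat V$ is the image of $V$ under a diagonal map that is within $C\sqrt h\log n$ of the identity on $\mathcal A$. Hence $\hat\Pi-\Pi$ has spectral norm $O(\sqrt h\log n)$ and rank at most $2d$. Since $t^2/(1+t)$ is $1$-Lipschitz on $[0,1]$, Lidskii's inequality gives
\[
|\omega(\hat L)-\omega(L)|\le\frac2n\|\hat L-L\|_1\le\frac4{n^2}\|\hat\Pi-\Pi\|_1\le Ch^{3/2}\log n=o(n^{-2/3}).
\]
This completes the proof.\qed

\subsection{Proof of Corollary \ref{cor:sbm}}

Let $n_u$ be the community sizes. The entry $\Delta_{ij}$ is $-n^{-1/2}$ times the average of $w$ over the block containing $\{i,j\}$. So $L_{ij}=0$ when $i$ and $j$ lie in different communities. When both lie in community $u$,
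\[
L_{ij}=\frac1n\Big(\frac{K-1}{n_u}+\frac{2(n_u-2+\delta_{ij})}{n_u(n_u-1)}\Big)=\frac{K+O(1)}{nn_u}.
\]
Thus $L$ is within $O(1/n)$, in spectral norm, of $K/n$ times a projection of rank $K$. It follows that
\[
\omega(L)=2(K/n)^3+O\big((K/n)^4+n^{-1}\big)=2(K/n)^3+o(n^{-2/3}).
\]
Also $2d/n^2=(K/n)^2+O(n^{-1})$. In a block with $N$ pairs, $\sum_e(A_e-\hat P_e)^2=N\hat P_e(1-\hat P_e)$, so $\tr(\hat A^2)=n-1$. Now apply Theorems \ref{thm:simple} and \ref{thm:composite}.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

Given a prior, draw the parameter and the data. Then draw a second parameter from the posterior, conditionally independently of the first. Let $w,w'$ be the two vectors of standardized errors, $A^*,A^{*\prime}$ the two normalized adjacency matrices, and $T^*,T^{*\prime}$ the two oracle statistics. These are conditionally independent and identically distributed given $A$. Hence, for bounded continuous $\Phi$,
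\[
\var\big(\E[\Phi(T^*)\mid A]\big)=\cov\big(\Phi(T^*),\Phi(T^{*\prime})\big).
\]
It therefore suffices to prove that
\begin{equation}\label{eq:goal}
(T^*,T^{*\prime})\xrightarrow{d}TW_1\otimes TW_1 .
\end{equation}
Indeed, the conditional law of $T^*$ then converges to $TW_1$ in probability. The limit is continuous, so the conditional distribution function converges uniformly. This bounds the prior average of $\Pp_P(|T-T^*|\le x)$, and hence its infimum.

In both cases we choose the prior so that
\begin{equation}\label{eq:T}
\E[ww'^\top]=I-\cT,\qquad\|\cT\|\le1,\qquad\Tr\cT\asymp n^{5/3+\varepsilon/4},\qquad\|\cT\|_F^2\le Cn^{5/3-\varepsilon/2}.
\end{equation}
By exchangeability, $\cT=\frac12\E(w-w')(w-w')^\top$. Put $t=\Tr\cT/\dim\Sy\asymp n^{-1/3+\varepsilon/4}$ and $\varrho=1-t$. For the centered pair $(A^*,A^{*\prime})$,
\[
\tfrac12(\kappa_2-\kappa_2^\varrho)=-\frac1n\sum_{i=1}^2\langle S^i,\cD S^i\rangle-\frac2n\big\langle S^1,(\cD+\cT-t\cI)S^2\big\rangle .
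\]
The operator $\cD+\cT-t\cI$ has trace $n$ and squared Frobenius norm $O(n^{5/3-\varepsilon/2})$. By Lemma \ref{lem:negl}, with $\varepsilon/2$ in place of $\varepsilon$, this polynomial is negligible. If the pair is locally dependent and its higher cumulants are negligible, then Theorem \ref{thm:compare} and \eqref{eq:indep} give \eqref{eq:goal}. It remains to construct the priors.

\medskip\noindent\emph{Case (a).} Put $s=n^{5/3+\varepsilon/4}/d=o(1)$, and let $P/\sigma$ have law $N(0,\frac s{1-s}\Pi)$. The posterior covariance is $s\Pi$, so $\cT=s\Pi$ and \eqref{eq:T} holds. The pair is Gaussian, so its higher cumulants vanish. Take an orthonormal basis of the zero-diagonal matrices that extends a basis of $V$. The pairs of coordinates in this basis are independent and of order $n^{-1/2}$, which gives local dependence.

\medskip\noindent\emph{Case (b).} At least $K/2$ communities have size at most $2n/K$. Call a block $\beta=\{u,v\}$ \emph{active} if $u$ and $v$ are two distinct such communities. For large $n$ there are $d'\ge n^{5/3+\varepsilon}$ active blocks. Each contains
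\[
N_\beta\le4n^2/K^2\le4n^{1/3-2\varepsilon}
\]
pairs. Put $s=n^{5/3+\varepsilon/4}/d'$. On the active blocks let
\[
B_\beta=\tfrac12\Big(1+\theta_\beta\sqrt{s/N_\beta}\Big),
\]
where the $\theta_\beta$ are independent uniform signs. Set the diagonal entries of $B$ to $3/4$ and all remaining entries to $1/2$. The rows of $B$ are then distinct.

The posterior factorizes over blocks. Off the active blocks $w=w'$. On an active block,
\[
w_e-w_e'=(\theta'_\beta-\theta_\beta)\sqrt{s/(N_\beta-s)} .
\]
The Kullback--Leibler divergence between the two laws of a block is $O(s)=o(1)$, so $\Pp(\theta_\beta\ne\theta_\beta')\to1/2$ uniformly. Hence $\cT=\sum_\beta s_\beta\Pi_\beta$, where $\Pi_\beta$ projects onto the indicator of the active block $\beta$ and $s_\beta=s(1+o(1))$. This gives \eqref{eq:T}.

Take each active block, and each remaining pair, as one input. Local dependence holds because $N_\beta/\sqrt n\le4n^{-1/6}$. The contribution of the remaining pairs to the higher cumulants is negligible by Lemma \ref{lem:negl}(c).

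Let $\psi_\beta$ be the contribution of an active block to $\kappa_k(\bS_r)$. The restriction of $(A^*,A^{*\prime})$ to this block is traceless and has Frobenius norm at most $C\sqrt{N_\beta/n}$. Bounding a cumulant by an absolute moment and using Lemma \ref{lem:hyper} gives
\[
\E_Q\psi_\beta^2\le C(N_\beta/n)^k\qquad\text{whenever }\|Q-I\|\le1/2 .
\]
The polynomial $\psi_\beta$ involves only the coordinates of the replicas in the two communities of $\beta$.

For $k=3$, $\psi_\beta$ changes sign when the coordinates in one of these communities are negated. The $\psi_\beta$ are therefore centered and mutually orthogonal, and
\[
\E_Q\Big(\sum_\beta\psi_\beta\Big)^2\le CK^2(n/K^2)^3\le Cn^{-1/3}.
\]

For $k\ge4$, blocks with no community in common give independent terms. Hence the variance of $\sum_\beta\psi_\beta$ is at most $CK^3(n/K^2)^4\le Cn^{-1/6}$. The mean $\E_Q\psi_\beta$ is a polynomial of bounded degree in $Q$, bounded by $C(N_\beta/n)^2$ on $\{\|Q-I\|\le1/2\}$. For $\|Q-I\|\le n^{-1/3}$, it follows that
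\[
\sum_\beta|\E_Q\psi_\beta-\E_I\psi_\beta|\le Cn^{-1/3}\sum_\beta\frac{N_\beta^2}{n^2}\le Cn^{-1/3}\max_\beta N_\beta\le Cn^{-2\varepsilon}.
\]
All higher cumulants are thus negligible, and \eqref{eq:goal} follows.\qed

\end{document}
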